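# SMOOTH HOMEOMORPHISMS FROM POLYHEDRA ONTO THE CONVEX POLYNOMIALS: THE BEST HÖLDER EXPONENT

Claude

*Autonomous unpublished manuscript*

## PART 1: LOWER BOUNDS

### Introduction.

The question treated here is how well the polynomials of degree at most $n+2$ that are convex on $[0,1]$ can be described by parameters subject only to finitely many linear constraints.

Such a description was proposed by Rudin [17], who integrated twice the Karlin–Shapley representation [10] of nonnegative polynomials. His general theory shows that if the parametrization is a homeomorphism, then every local minimum of the approximation error is global. He found gradient projection very slow on the resulting problem and attributed this to the loss of convexity.

Two matters remain. First, his mapping is not one-to-one, contrary to his Theorem 10.4, and the Appendix below shows that it does create false local minima. Second, it is not clear how much of the slowness a better mapping could remove.

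Later work deals mainly with critical points or with particular mappings. Levin, Kileel and Boumal [13] showed that a parametrization preserves the local minima of all objectives exactly when it is open. Legat, Yuan and Parrilo [12] proved that the many-to-one representation by two squares has no false second-order critical points. Murray, Müller and Turlach [14] compared parametrizations of monotone polynomials numerically. Ouyang, Liu, Pong and Wang [16] studied the Łojasiewicz exponent under the Hadamard parametrization. Fernando and Ueno [4] studied polynomial images of a ball, without injectivity. No sharp bound valid for all mappings of the kind Rudin required seems to have been known.

The following will be proved for every $n\ge2$.

(A) If a $C^\infty$ homeomorphism from a polyhedron onto the convex polynomials has an inverse that is Hölder of order $\gamma$ on bounded sets, then $\gamma\le 1/n$. If the homeomorphism is a polynomial mapping, its degree is at least $n$ (Theorem 3.2).

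(B) An explicit polynomial homeomorphism of degree $n$, whose only constraints are $u_0,\dots,u_n\ge0$, attains $\gamma=1/n$ (Theorems 8.2 and 9.1).

(C) Apply gradient projection with a small fixed step to least squares approximation, and take the worst excess squared error after $k$ steps over starting points near the solution. For the mapping in (B) this is $O(k^{-n/(n-1)})$ for all data. For every $C^\infty$ homeomorphism from a polyhedron with Hölder inverse, and so for every analytic one, there are data for which it is not $o(k^{-n/(n-1)})$ (Theorems 4.2 and 9.2).

The first part contains the lower bounds, including a version for some mappings that are not one-to-one. They rest on the fact that along a face of the polyhedron a double root is forced to split off as a smooth factor. The phenomenon resembles the theorem of Joris [9] that a function with two coprime smooth powers is smooth.

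The second part contains the construction, which uses the Wronskian of two interlacing polynomials. That this gives a bijection between *interiors* is essentially a symmetric case of the theorem of Heins [7] on Blaschke products with prescribed critical points. Semmler and Wegert [18] treat that theorem through the equilibrium equations of Stieltjes, which also appear in Section 7. A related correspondence of interiors is due to Nesterov [15]; see also Lasserre [11]. What is added here is a sharp estimate, uniform up to the boundary.

### 1. Definitions and Notation.

The integer $n\ge2$ is fixed, $I=[0,1]$, and $\|\ \|$ is the norm of $L^2(I)$. The letters $c,C$ denote positive constants that may change from line to line.

Let $\Pi_n$ be the space of real polynomials of degree at most $n$. As in [17], $K^n$ is the cone of those that are nonnegative on $I$, $P^n$ is its cross section $\int_0^1p=1$, and
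$$C^{n+2}=\{p\in\Pi_{n+2}:p''\in K^n\}.$$
The interior of $K^n$ consists of the polynomials strictly positive on $I$. For $q\in\Pi_n$, let $Jq$ be the polynomial with second derivative $q$ and with zero value and slope at $0$.

A *polyhedron* is a finite intersection of closed half-spaces. A mapping on it is *smooth* if it extends to a $C^\infty$ mapping on a neighborhood. A *parametrization* is a smooth mapping $\Phi$ of a polyhedron $Z$ onto $C^{n+2}$. The second derivative of $\Phi(x)$ with respect to $t$ is written $\varphi(x)$.

Suppose that $\Phi$ is a homeomorphism. By invariance of domain, the preimage of the boundary of $C^{n+2}$ is then the union of the facets of $Z$. Such a $\Phi$ *has exponent* $\gamma\in(0,1]$ if on each bounded subset of $C^{n+2}$
$$|\Phi^{-1}(p)-\Phi^{-1}(q)|\le C\|p-q\|^\gamma .$$
Every real analytic homeomorphic parametrization has some exponent. This follows from the Łojasiewicz inequality [3, §6], applied on compact sets to $|x-x'|$ and $\|\Phi(x)-\Phi(x')\|$, which have the same zeros.

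### 2. Double Roots Along a Face.

A smooth function defined near the origin is *flat* if its Taylor series there vanishes. It is then $O(|x|^M)$ for every $M$. The ring of formal power series is a unique factorization domain, and by Borel's theorem each of its elements is the Taylor series of a smooth function.

For $p\in\Pi_n$, let $p_n$ be the coefficient of $t^n$ and let $T(p)$ be the first principal subresultant coefficient of $p$ and $p'$. Put
$$D(p)=p(0)\,p(1)\operatorname{Res}(p,p'),\qquad E(p)=p_n\,p(0)\,p(1)\,T(p).$$
These are homogeneous polynomials in the coefficients of $p$, and $D$ vanishes on the boundary of $K^n$.

The following property of subresultants will be used [2, Ch. 4]. Let $p$ have degree $n$ over a field of characteristic zero, with $\operatorname{Res}(p,p')=0$. Then $T(p)\ne0$ exactly when $\gcd(p,p')$ has degree one.

**Lemma 2.1:** Let $H$ be a polyhedron containing the origin, and let $\varphi$ be a smooth mapping of $H$ into the boundary of $K^n$. Suppose that, for some $M$, $|E(\varphi(x))|\ge c|x|^M$ along a sequence of nonzero points of $H$ tending to $0$. Then on the linear span of $H$ there are smooth real functions $a,b$ and a smooth mapping $G$ into $\Pi_{n-2}$ such that
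$$\varphi(x)-(a(x)t-b(x))^2\,G(x)$$
is flat.

**Proof:** Let $\hat\varphi$ be the Taylor series of $\varphi$ on the span of $H$, regarded as a polynomial in $t$. The function $D(\varphi)$ vanishes on the relative interior of $H$, which accumulates at $0$. Hence $D(\hat\varphi)=0$. By hypothesis $E(\hat\varphi)\neq0$.

It follows that $\hat\varphi$ has degree $n$ and that $\gcd(\hat\varphi,\hat\varphi')$ has degree one over the field of fractions. Thus $\hat\varphi$ has a double root $\hat b/\hat a$, with $\hat a,\hat b$ coprime series. By Gauss's lemma $\hat\varphi=(\hat at-\hat b)^2\hat G$, where the coefficients of $\hat G$ are power series. Borel's theorem supplies $a,b,G$. ∎

### 3. Bounds on the Exponent.

The first bound requires neither injectivity nor a limit on the number of parameters. For $0\le s<1$ put
$$q_s(t)=t^n-ns^{n-1}t+(n-1)s^n .$$
By the inequality of the means $q_s\in K^n$. For $s>0$ its only multiple root is the double root $s$. Note that $\|Jq_s-Jq_0\|\le Cs^{n-1}$.

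**Theorem 3.1:** Let $\Phi$ be a parametrization for which the preimage of the boundary of $C^{n+2}$ is a finite union of polyhedra, and let $\Phi(x^*)=Jq_0$. There is a $c>0$ such that, for all small $s>0$, every solution of $\Phi(x)=Jq_s$ satisfies $|x-x^*|\ge cs$.

**Proof:** Take $x^*=0$. If the assertion fails, there is a sequence $s\to0$ with solutions $x_s=o(s)$. These may be supposed to lie in one of the polyhedra, say $H$, and then $0\in H$. Since $E(q_s)$ is a nonzero polynomial in $s$, one has $|E(q_s)|\ge cs^M\ge c|x_s|^M$ for some $M$. Thus Lemma 2.1 applies.

At the origin it gives $t^n=(a(0)t-b(0))^2G(0)$, so $a(0)\ne0$ and $b(0)=0$. Therefore $\tau=b(x_s)/a(x_s)=O(|x_s|)=o(s)$. By flatness $q_s(\tau)=o(s^n)$. But the definition of $q_s$ gives $q_s(\tau)=(n-1+o(1))s^n$, a contradiction. ∎

The hypothesis holds for every homeomorphic parametrization, and also for Rudin's mapping. For homeomorphisms with an exponent, one more power is gained by following several roots at once.

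**Theorem 3.2:** Let $\Phi$ be a homeomorphic parametrization with exponent $\gamma$. There are a nonzero $q\in K^n$ and a sequence $\lambda\to0^+$ along which
$$|\Phi^{-1}(\lambda Jq)-\Phi^{-1}(0)|\ge c\lambda^{1/n}.$$
In particular $\gamma\le1/n$. If $\Phi$ is a polynomial mapping, its degree is at least $n$.

**Proof:** Take $\Phi^{-1}(0)=0$ and put $m=\lfloor n/2\rfloor$.

*Choice of $q$.* For each face $L$ of $Z$ through $0$, let $\hat\varphi_L$ be the Taylor series of $\varphi$ on the span of $L$. Call $L$ *split* if $\hat\varphi_L$ has degree $n$ in $t$ and all its roots lie in the field of fractions. For each split face fix, by Gauss's lemma, a factorization
$$\hat\varphi_L=\prod_{k=1}^n(\alpha_kt-\beta_k)\tag{3.1}$$
with power series $\alpha_k,\beta_k$. The numbers $\beta_k(0)/\alpha_k(0)$, for all split $L$ and all $k$ with $\alpha_k(0)\neq0$, form a finite set $X$.

Choose distinct $\tau_1,\dots,\tau_m\in(0,1)$ and $\tau_0<0$, all outside $X$. Let $q=\prod_{j=1}^m(t-\tau_j)^2$, multiplied by $t-\tau_0$ if $n$ is odd.

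*A facet for each double root.* Fix an integer $M\ge2/\gamma$ and put
$$r_j=(t-\tau_j)^2\prod_{i=1}^{n-2}(t+i),\qquad q^{(j)}=(1-\lambda^M)q+\lambda^Mr_j,$$
$$x=\Phi^{-1}(\lambda Jq),\qquad x_j=\Phi^{-1}(\lambda Jq^{(j)}).$$
Then $|x|,|x_j|\le C\lambda^\gamma$ and $|x_j-x|\le C\lambda^2$. Since $q^{(j)}$ is on the boundary of $K^n$, the point $x_j$ lies in a facet $H_j$. Pass to a sequence $\lambda\to0$ along which these facets are fixed. Each of them contains $0$.

Because $E(r_j)\ne0$, the expression $E(\lambda q^{(j)})$ is a nonzero polynomial in $\lambda$. Its modulus is therefore bounded below by a power of $|x_j|$, and Lemma 2.1 gives $a_j,b_j,G_j$ on the span of $H_j$. Write $O(\lambda^\infty)$ for a quantity smaller than every power of $\lambda$. At $x_j$,
$$(a_jt-b_j)^2G_j=\lambda\,\big(q^{(j)}+O(\lambda^\infty)\big).$$
Comparison of leading coefficients gives $|a_j(x_j)|\ge c\lambda^{1/2}$.

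The real number $b_j(x_j)/a_j(x_j)$ is a double root of the right side. It is therefore bounded, with its limit points among $\tau_1,\dots,\tau_m$. For $i\neq j$ one has $q^{(j)}\ge c\lambda^M$ on a fixed real neighborhood of $\tau_i$. Hence the only possible limit is $\tau_j$.

*A common face.* Let $L=H_1\cap\dots\cap H_m$. By Hoffman's theorem [8], the distance to a nonempty intersection of finitely many polyhedra is at most a constant times the largest distance to one of them. So there is a $w\in L$ with $|w-x|\le C\lambda^2$. It follows that
$$|w|\le C\lambda^\gamma,\quad \varphi(w)=\lambda q+O(\lambda^2),\quad |a_j(w)|\ge c\lambda^{1/2},\quad \frac{b_j(w)}{a_j(w)}\to\tau_j .$$

A flat function is $O(\lambda^\infty)$ at $w$. Hence the leading coefficient of $\varphi$, the functions $a_j$, and the functions $a_ib_j-a_jb_i$ with $i\ne j$ are not flat on the span of $L$. Restricting the $m$ factorizations to this span shows that $\hat\varphi_L$ has degree $n$ and has $m$ distinct multiple roots in the field of fractions. Since $n\le2m+1$, the face $L$ is split.

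*Order of vanishing.* Represent the series in (3.1) by smooth functions, evaluate at $w$, and divide by $\lambda$. The result tends to $q$. Suppose that $(\alpha_k(0),\beta_k(0))\neq(0,0)$ for some $k$. Then the product of the other factors, divided by $\lambda$, stays bounded, and in the limit
$$q=(\alpha_k(0)t-\beta_k(0))\,G_0,\qquad G_0\in\Pi_{n-1}.$$
Thus $\alpha_k(0)\ne0$ and $q$ has a root in $X$, which was excluded.

All $n$ factors in (3.1) therefore vanish at the origin. So $\hat\varphi_L$ is a nonzero series with no terms of order less than $n$ in the parameters, which proves the statement on the degree. It also gives $c\lambda\le\|\varphi(w)\|\le C|w|^n$, whence $|x|\ge c\lambda^{1/n}$. ∎

### 4. Slow Convergence.

Let $\Phi$ be a homeomorphic parametrization and let $f\in L^2(I)$. Let $p^*=\Phi(x^*)$ be the best approximation to $f$ from $C^{n+2}$, and put
$$F(x)=\|\Phi(x)-f\|^2-\|p^*-f\|^2 .$$
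Since $C^{n+2}$ is convex,
$$F(x)\ge\|\Phi(x)-p^*\|^2.\tag{4.1}$$
The sets $S_\delta=\{x\in Z:F(x)\le\delta\}$, $\delta>0$, are thus compact neighborhoods of $x^*$ in $Z$ that shrink to $x^*$.

Gradient projection is taken in its fixed-step form, which differs from the method of Rosen used in [17]:
$$x^{k+1}=\operatorname{proj}_Z\big(x^k-h\nabla F(x^k)\big).$$
Call $h>0$ *small* if $h|\nabla F|\le1$ on $S_1$ and $1/h$ is a Lipschitz constant for $\nabla F$ on the part of $Z$ within distance $1$ of $S_1$. For small $h$ and $x^0\in S_1$, the usual descent inequality gives
$$|x^{k+1}-x^k|^2\le2h\,\big(F(x^k)-F(x^{k+1})\big).\tag{4.2}$$
Fix a small $h$ and any $\delta\in(0,1]$, and define
$$e_k=\sup\{F(x^k):x^0\in S_\delta\}.$$

**Lemma 4.1:** Let $d>2$. If $F(x)\le C|x-x^*|^d$ along a sequence of points $x\ne x^*$ of $Z$ tending to $x^*$, then $\limsup k^{d/(d-2)}e_k>0$.

**Proof:** Suppose that $e_k=o(k^{-d/(d-2)})$. Start at a point of the sequence, at distance $\rho$ from $x^*$. The iterates tend to $x^*$. Apply (4.2) and the Schwarz inequality to the blocks of steps $[0,k]$, $[k,2k]$, $[2k,4k],\dots$ This gives
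$$\rho\le(2hkC\rho^d)^{1/2}+\sum_{i\ge0}\big(2h\,2^ik\,e_{2^ik}\big)^{1/2}=(2hkC\rho^d)^{1/2}+o(k^{-1/(d-2)}).$$
With $k=\lfloor\rho^{2-d}/(8hC)\rfloor$ the right side is at most $\rho/2+o(\rho)$, a contradiction. ∎

**Theorem 4.2:** Let $\Phi$ be a homeomorphic parametrization.

(1) If $\Phi$ has an exponent and $f\in\Pi_1$, then $\limsup k^{n/(n-1)}e_k>0$.

(2) If $\Phi$ has an exponent and $n\ge3$, then $\limsup k^{n/(n-2)}e_k>0$ for all $f$ in a nonempty open subset of $L^2(I)$ that does not depend on $\Phi$.

(3) If $n\ge3$ and $f=J(t^n)$, then $\limsup k^{(n-1)/(n-2)}e_k>0$.

**Proof:** For (1), apply Theorem 3.2 to $\Phi-f$ and take $d=2n$ in the lemma. For (3), apply Theorem 3.1 and take $d=2n-2$.

For (2), let $\ell$ be the orthogonal projection of $f$ on $\Pi_1$. If $f=-\frac12(t^2(1-t)^2)''$, then $\ell=0$ and
$$\langle f-\ell,Jq\rangle=-\tfrac12\int_0^1t^2(1-t)^2q(t)\,dt<0\qquad(q\in P^n).$$
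Since $P^n$ is compact, the strict inequality persists for all nearby $f$, and it implies that $p^*=\ell$. Apply Theorem 3.2 to $\Phi-\ell$. At the points obtained, $F(x)\le C\lambda\le C|x-x^*|^n$, so the lemma applies with $d=n$. ∎

## PART 2: A PARAMETRIZATION THAT ATTAINS THE BOUNDS

### 5. The Polynomials $W_z$.

Let $\Delta$ be the simplex $0\le z_1\le\dots\le z_n\le1$, and put $z_0=0$, $z_{n+1}=1$. Let $\epsilon_j=(-1)^j$ for $1\le j\le n$, and $\epsilon_j=(-1)^j/2$ for $j=0,n+1$. Define
$$W_z(t)=\sum_{j=0}^{n+1}\epsilon_j\prod_{\substack{0\le i\le n+1\\ i\ne j}}(z_i-t).$$

**Lemma 5.1:** (1) For every $z\in\Delta$, $W_z$ is a nonzero element of $\Pi_n$.

(2) If $z'_j=1-z_{n+1-j}$, then $W_{z'}(1-t)=W_z(t)$.

(3) If $z$ is on the boundary of $\Delta$, then $W_z$ has a zero in $I$.

(4) If $z$ is interior to $\Delta$, then $W_z>0$ on $I$.

**Proof:** The coefficient of $t^{n+1}$ vanishes because $\sum\epsilon_j=0$. Also
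$$\frac{W_z(t)}{\prod_{i=0}^{n+1}(z_i-t)}=\sum_{j=0}^{n+1}\frac{\epsilon_j}{z_j-t},\tag{5.1}$$
and the residue at $0$ is half an odd integer. This proves (1). Statement (2) follows from $\epsilon_{n+1-j}=(-1)^{n+1}\epsilon_j$. If $z_j=z_{j+1}$, every term of $W_z$ vanishes at $z_j$, which proves (3).

For (4), change variables by putting
$$s=v^2=\frac t{1-t},\qquad s_j=v_j^2=\frac{z_j}{1-z_j}\quad(v_j>0),\qquad Q(s)=(1+s)^nW_z\Big(\frac s{1+s}\Big).$$
The function $g_0(v)=v\prod_{j=1}^n(v^2-s_j)^{(-1)^j}$ satisfies $d\log g_0=\sum\epsilon_j\,dt/(t-z_j)$. By (5.1), $g_0'/g_0$ is a nonzero constant times $Q(v^2)/\big(v\prod(v^2-s_j)\big)$.

Let $\Lambda$ be either the set of odd indices or the set of even indices in $\{1,\dots,n\}$. Let $g$ be $\pm g_0$ in the first case and $\pm1/g_0$ in the second. The finite poles $a$ of $g$ are $\pm v_j$ for $j\in\Lambda$, together with $0$ in the second case.

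The function $g$ is odd, and its zeros and poles are real, simple and alternate. For the proper sign it therefore has the classical expansion
$$g(v)=r_\infty v-\sum_a\frac{r(a)}{v-a},\qquad r_\infty\ge0,\quad r(a)=r(-a)>0.$$
Consequently
$$g'(v)=r_\infty+\sum_a\frac{r(a)}{(v-a)^2}=\text{const}\cdot\frac{Q(v^2)}{\prod_a(v-a)^2}.\tag{5.2}$$
Thus $Q$ has no zero in $[0,\infty)$, and $W_z$ has none in $[0,1)$. Finally $W_z(0)=\frac12z_1\cdots z_n>0$, and $W_z(1)>0$ by (2). ∎

By continuity $W_z\in K^n$ for all $z\in\Delta$. Hence
$$\omega(z)=W_z\Big/\int_0^1W_z$$
is a smooth mapping of $\Delta$ into $P^n$.

### 6. A Lemma on Networks.

The derivative of $\omega^{-1}$ is governed by the equations of an electrical network whose conductances may be of very different sizes. The following estimate does not depend on those sizes. It is proved by the familiar star-mesh elimination.

**Lemma 6.1:** Let $R_1\ge\dots\ge R_m>0$ and $N\ge1$. For distinct $i,j\in\{0,\dots,m\}$, let $A_{ij}=A_{ji}>0$ and complex $B_{ij}=-B_{ji}$ be given, and put $\Gamma_{ij}=R_{\max(i,j)}A_{ij}$. Suppose that
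$$|B_{ij}|\le NA_{ij},\qquad \min(A_{ai},A_{bi})\le NA_{ab}\quad(0\le a<b<i\le m).$$
If $y_0=0$ and
$$\sum_{j\ne i}\Gamma_{ij}(y_i-y_j)=\sum_{j\neq i}B_{ij}\qquad(1\le i\le m),$$
then $|R_iy_i|\le C$ for $1\le i\le m$, where $C$ depends only on $m$ and $N$.

**Proof:** Use induction on $m$, the case $m=0$ being empty. With $\Gamma=\sum_{b<m}\Gamma_{bm}$, the last equation reads
$$y_m=\frac1\Gamma\sum_{b<m}(\Gamma_{bm}y_b+B_{mb}).\tag{6.1}$$
Substitution in the other equations gives a system of the same form on $\{0,\dots,m-1\}$, with
$$\Gamma'_{ab}=\Gamma_{ab}+\frac{\Gamma_{am}\Gamma_{bm}}\Gamma,\qquad B'_{ab}=B_{ab}+\frac{\Gamma_{bm}B_{am}+\Gamma_{am}B_{mb}}\Gamma .$$
Now
$$\Gamma_{am}\Gamma_{bm}/\Gamma\le\min(\Gamma_{am},\Gamma_{bm})\le NR_mA_{ab},\qquad |B_{am}|\le N\Gamma_{am}/R_m .$$
Hence $A'_{ab}=\Gamma'_{ab}/R_{\max(a,b)}$ lies between $A_{ab}$ and $(1+N)A_{ab}$, and $|B'_{ab}|\le(N+2N^2)A_{ab}$.

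The new system satisfies the hypotheses with $N+2N^2$ in place of $N$. By induction $|y_b|\le C/R_b\le C/R_m$ for $1\le b<m$. Then (6.1) gives $|y_m|\le(C+N)/R_m$. ∎

### 7. Motion of the Points $z_j$.

Let $z$ be interior to $\Delta$, and keep the notation of Section 5 for either choice of $\Lambda$. Write $r_j=r(v_j)$, and put $r(0)=0$ if $0$ is not a pole. Define
$$R_j=4r_jv_j,\qquad \kappa(v)=\frac1v\Big[r_\infty+\frac{r(0)}{v^2}+2\sum_{j\in\Lambda}\frac{r_j}{(v+v_j)^2}\Big],\qquad \kappa_j=\kappa(v_j)>0 .$$
Then (5.2) becomes
$$\frac{g'(v)}v=\kappa(v)+\sum_{j\in\Lambda}\frac{R_j}{(v^2-s_j)^2}.\tag{7.1}$$
A dot will denote differentiation along a smooth path of interior points $z$.

**Lemma 7.1:** The numbers $y_i=\dot v_i/r_i=2\dot s_i/R_i$ satisfy
$$\sum_{j\in\Lambda,\ j\ne i}\frac{R_j\,(y_i-y_j)}{(s_i-s_j)^2}+\kappa_iy_i=-\Big(\frac{\dot Q}Q\Big)'(s_i),\qquad i\in\Lambda.\tag{7.2}$$
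This system is nonsingular.

**Proof:** By (5.2), $(v-v_i)^2g'(v)=r_i+\chi_i(v-v_i)^2+\cdots$, where
$$\chi_i=r_\infty+\sum_{a\ne v_i}\frac{r(a)}{(v_i-a)^2}.$$
Hence the function $U(v)=\log Q(v^2)-2\sum_{a\ne v_i}\log|v-a|$ has $U'(v_i)=0$ and $U''(v_i)=2\chi_i/r_i$. Differentiating the first of these relations along the path gives
$$\chi_iy_i-\sum_{a\ne v_i}\frac{\dot a}{(v_i-a)^2}=-v_i\Big(\frac{\dot Q}Q\Big)'(s_i).$$
The poles $\pm v_j$ have velocities $\pm r_jy_j$, and a pole at $0$ is fixed. So the left side is
$$\sum_{j\ne i}r_j\Big[\frac{y_i-y_j}{(v_i-v_j)^2}+\frac{y_i+y_j}{(v_i+v_j)^2}\Big]+\Big[r_\infty+\frac{r(0)}{v_i^2}+\frac{2r_i}{(2v_i)^2}\Big]y_i .$$
Writing $y_i+y_j=2y_i-(y_i-y_j)$ and dividing by $v_i$ gives (7.2). After row $i$ is multiplied by $R_i$, the matrix is a weighted graph Laplacian plus a positive diagonal matrix, and so is positive definite. ∎

**Lemma 7.2:** Let $\zeta$ be a root of $Q$, and let $y$ solve (7.2) with right side $(s_i-\zeta)^{-2}$. Then $|R_iy_i|\le C$ for $i\in\Lambda$, where $C$ depends only on $n$.

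**Proof:** It will first be shown that for $\xi\ne0$ with $\operatorname{Re}\xi\ge0$,
$$\min\big\{R_i|s_i-\xi^2|^{-2},\ |\kappa(\xi)|\big\}\le32\,\kappa_i.\tag{7.3}$$
The term $j=i$ in $\kappa_i$ gives $\kappa_i\ge R_i/(8s_i^2)$, which settles the case $|\xi|^2\le s_i/2$. In the other case
$$|\xi+v_j|^2\ge|\xi|^2+s_j\ge(v_i+v_j)^2/4,$$
so that $|\kappa(\xi)|\le4\sqrt2\,\kappa_i$. This proves (7.3).

Renumber $\Lambda$ as $1,\dots,m$ in order of decreasing $R_i$, and put
$$A_{ij}=\frac{\max(R_i,R_j)}{(s_i-s_j)^2},\qquad A_{0i}=\kappa_i\qquad(i,j\ge1).$$
Row $i$ of the system, multiplied by $R_i$, has the left side required in Lemma 6.1. Its right side is $\beta_i=R_i(s_i-\zeta)^{-2}$.

Let $a<b<i$. If $a\ge1$, one of $|s_a-s_i|$, $|s_b-s_i|$ is at least $|s_a-s_b|/2$, so $\min(A_{ai},A_{bi})\le4A_{ab}$. If $a=0$, then (7.3), for the index $b$ and $\xi=v_i$, gives $\min(A_{0i},A_{bi})\le32A_{0b}$.

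It remains to choose the $B_{ij}$. Write $\zeta=\xi^2$ with $\operatorname{Re}\xi\ge0$. Since $\zeta\notin[0,\infty)$, the point $\xi$ is not real, and $g'(\xi)=0$. By (7.1), $\sum\beta_i=-\kappa(\xi)$. Let $l$ be an index for which $|\beta_l|$ is largest, and put
$$B_{il}=-B_{li}=\beta_i\quad(i\ne0,l),\qquad B_{l0}=-B_{0l}=-\kappa(\xi),$$
with all other $B_{ij}$ zero. Then $\sum_jB_{ij}=\beta_i$ for each $i\ge1$.

For $i\ne l$, one of $|s_i-\zeta|$, $|s_l-\zeta|$ is at least $|s_i-s_l|/2$. Hence $|\beta_i|=\min(|\beta_i|,|\beta_l|)\le4A_{il}$. Also $|\kappa(\xi)|\le m|\beta_l|$, so (7.3) gives $|\kappa(\xi)|\le32mA_{0l}$. Lemma 6.1 now applies with $N=32m$. ∎

### 8. The Hölder Estimate.

**Theorem 8.1:** The mapping $\omega$ is a homeomorphism of $\Delta$ onto $P^n$, and
$$|z-\tilde z|\le C\,\|\omega(z)-\omega(\tilde z)\|^{1/n}\qquad(z,\tilde z\in\Delta).$$

**Proof:** *The interior.* If $\dot\omega=0$ at an interior point, then $\dot Q/Q$ is constant. Lemma 7.1, for both choices of $\Lambda$, gives $\dot z=0$. Thus $\omega$ is a local diffeomorphism of the interior of $\Delta$ into the relative interior of $P^n$. It is proper by Lemma 5.1(3), and so is a covering. Since the target is convex, it is a diffeomorphism of the interiors.

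*Dependence on the roots.* At an interior point $Q$ has degree $n$ and $Q(0)\ne0$. Where its roots are simple, it is claimed that
$$|\dot z|\le C\Big(\sum_{|\zeta|\le1}|\dot\zeta|+\sum_{|\zeta|>1}|\dot\zeta|/|\zeta|^2\Big).\tag{8.1}$$
The roots determine $\omega(z)$, so $\dot z$ is a linear function of their velocities. Each of the two groups of roots is closed under conjugation. It is therefore enough to let one group move at a time.

The right side of (7.2) equals $-\sum_\zeta\dot\zeta\,(s_i-\zeta)^{-2}$. Lemma 7.2 then gives
$$|\dot z_i|\le|\dot s_i|=\tfrac12|R_iy_i|\le C\sum|\dot\zeta| .$$
This handles the first group. The reflection in Lemma 5.1(2) replaces each root $\zeta$ by $1/\zeta$, and so handles the second.

*Integration.* Let $p=\omega(z)$ and $\tilde p=\omega(\tilde z)$ be distinct interior points, and let $Q,\tilde Q$ now denote their transforms to the variable $s$. Suppose that $Q$ has simple roots. Since $\Delta$ is bounded, it may be assumed that $\eta=\|p-\tilde p\|$ is less than a constant depending only on $n$.

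Integrate (8.1) along the segment $Q_\theta=(1-\theta)Q+\theta\tilde Q$, $0\le\theta\le1$. The roots are simple except at finitely many $\theta$. Common roots of $Q$ and $\tilde Q$ do not move. Any other point is a root for at most one $\theta$, and then lies on the curve
$$\operatorname{Im}\big(Q(\zeta)\overline{\tilde Q(\zeta)}\big)=0 .$$
This is a real algebraic curve of degree at most $2n$, because $Q/\tilde Q$ is not constant. The integral of the first sum in (8.1) is thus at most the length of the part of this curve swept out in $|\zeta|\le1$.

On that part $|Q(\zeta)|\le C\eta$. Write $Q=A\prod(s-\zeta_k)$. The coefficient norm of $Q$ is bounded below on $P^n$, so $|A|\prod\max(1,|\zeta_k|)\ge c$. Hence
$$|Q(\zeta)|\ge c\,\min\big(1,\ \min_k|\zeta-\zeta_k|\big)^n\qquad(|\zeta|\le1).$$
The swept part therefore lies in $n$ discs of radius $C\eta^{1/n}$. Almost every line meets the curve in at most $2n$ points, so by Crofton's formula its length in these discs is at most $C\eta^{1/n}$. The second sum in (8.1) is estimated in the same way after reflection.

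This proves the inequality for a dense set of pairs, and hence for all pairs in $\Delta$. In particular $\omega$ is one-to-one. Its image is compact and contains the relative interior of $P^n$, so it is all of $P^n$. ∎

To pass to the cone, let $u=(u_0,\dots,u_n)$ have nonnegative coordinates, and put
$$\sigma=u_0+\dots+u_n,\qquad z_j=\frac{u_0+\dots+u_{j-1}}\sigma,\qquad \Psi(u)=\sigma^nW_z,\qquad\Psi(0)=0 .$$
Since $W_z$ is affine in each of $z_1,\dots,z_n$, the mapping $\Psi$ is a homogeneous polynomial of degree $n$ in $u$.

At the $k$-th unit vector $\Psi$ takes the value $\frac12t^k(1-t)^{n-k}$, so the $u_k$ may be regarded as nonlinear Bernstein coefficients. For $n=2$,
$$2\Psi(u)=u_0(u_0+u_1)(1-t)^2+\big[(u_0+u_1)(u_1+u_2)-3u_0u_2\big]t(1-t)+u_2(u_1+u_2)t^2 .$$

**Theorem 8.2:** The mapping $\Psi$ is a homeomorphism of the closed orthant $\mathbb R_+^{n+1}$ onto $K^n$, and for all $u,\tilde u$ in the orthant
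$$|u-\tilde u|^n\le C\,\|\Psi(u)-\Psi(\tilde u)\| .$$

**Proof:** By Theorem 8.1, $\Psi$ is onto. For the inequality, homogeneity allows the normalization $\sigma=1\ge\tilde\sigma$. It may then be assumed that $\eta=\|\Psi(u)-\Psi(\tilde u)\|$ is small.

Since $\int W_z\ge c$ on $\Delta$, it follows that $\tilde u\neq0$ and $\|\omega(z)-\omega(\tilde z)\|\le C\eta$. Hence $|z-\tilde z|\le C\eta^{1/n}$. From $\tilde\sigma^n\int W_{\tilde z}=\int W_z+O(\eta)$ one gets $1-\tilde\sigma\le C\eta^{1/n}$. As $u_j=\sigma(z_{j+1}-z_j)$, the inequality follows. It shows that $\Psi$ has a continuous inverse. ∎

### 9. Application to Convex Approximation.

On $Z=\mathbb R^2\times\mathbb R_+^{n+1}$ define
$$\Phi_0(a,b,u)=a+bt+J\Psi(u).$$

**Theorem 9.1:** $\Phi_0$ is a homeomorphic parametrization of $C^{n+2}$. It is polynomial of degree $n$ and has exponent $1/n$. For $f$ in any normed space containing $\Pi_{n+2}$, every local minimum on $Z$ of the distance from $\Phi_0(x)$ to $f$ is global.

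**Proof:** The first two statements follow from Theorem 8.2. The last is Rudin's argument [17, Theorem 6.4]: a homeomorphism carries a local minimum to a local minimum of a convex function on a convex set. ∎

By Theorem 3.2, neither the degree nor the exponent can be improved. The next theorem shows that $\Phi_0$ also attains the rate in Theorem 4.2(1). The passage from growth to a rate follows known lines; see Gwoździewicz [6] and Attouch and Bolte [1].

**Theorem 9.2:** Let $\Phi=\Phi_0$. For every $f\in L^2(I)$ there is a $\delta>0$ such that, for every small step $h$, $e_k=O(k^{-n/(n-1)})$.

**Proof:** Let $\mu(x)$ be the least value of $|\nabla F(x)+\nu|$ over $\nu$ in the outer normal cone of $Z$ at $x$. It is claimed that near $x^*$
$$\mu(x)\,|x-x^*|\ge\tfrac12F(x).\tag{9.1}$$
The set where (9.1) fails is semialgebraic. If it accumulates at $x^*$, the curve selection lemma (see [5]) gives an analytic arc $x(\theta)$ with $x(0)=x^*$ that lies in this set for $\theta>0$.

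For small $\theta>0$ the arc stays in the relative interior of one face. Its tangent is then orthogonal to the normal cone, so $|dF/d\theta|\le\mu\,|dx/d\theta|$. Let $F$ and $|x-x^*|$ vanish along the arc to orders $i$ and $j$. Since $F$ is locally Lipschitz, $i\ge j$. Thus $\mu|x-x^*|/F\ge i/j-o(1)>\frac12$, a contradiction. This proves (9.1).

By (4.1) and Theorem 9.1, $F(x)\ge c|x-x^*|^{2n}$ on $S_1$. Together with (9.1), this gives $\mu\ge cF^{1-1/(2n)}$ on some $S_\delta$.

The vector $(x^k-x^{k+1})/h-\nabla F(x^k)$ is an outer normal at $x^{k+1}$, so $\mu(x^{k+1})\le C|x^{k+1}-x^k|$. Put $F_k=F(x^k)$ and $\beta=(n-1)/n$. Then (4.2) yields
$$F_k-F_{k+1}\ge cF_{k+1}^{1+\beta}.$$

Suppose $F_{k+1}>0$. If $F_{k+1}\ge F_k/2$, the mean value theorem gives $F_{k+1}^{-\beta}-F_k^{-\beta}\ge c$. If $F_{k+1}<F_k/2$, the same inequality holds because $F_k\le1$. Summation gives $F_k\le Ck^{-1/\beta}$, uniformly for $x^0\in S_\delta$. ∎

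The restriction to starting points near the solution is needed, since all first derivatives of $\Psi$ vanish at $u=0$.

### 10. Some Open Questions.

The bound $1/n$ was obtained at the linear functions, which correspond to the vertex of $K^n$. Away from the vertex, Theorems 3.1 and 8.2 leave the best exponent between $1/n$ and $1/(n-1)$. It is also not known whether the first conclusion of Theorem 3.2 holds for smooth homeomorphisms that have no exponent at all.

The lower bounds say nothing about many-to-one parametrizations in which the preimage of the boundary is curved, such as general sums of squares. Nor do they cover accelerated methods or long steps. Finally, no attempt has been made to find how the constant in Theorem 8.2 depends on $n$.

## APPENDIX: A FALSE MINIMUM IN THE KARLIN–SHAPLEY PARAMETERS

Formula (A5) of [17] represents the convex quartics as
$$p=y_0+y_1t+y_2\,J\big[z_2(t-z_1)^2+(1-z_2)\,t(1-t)\big],$$
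with $y_2\ge0$ and $z_1,z_2\in I$. When $z_2=0$ the parameter $z_1$ has no effect, so the mapping is not one-to-one.

Take $f=t^4$, the test function of Section A1 of [17]. It is itself a convex quartic, so the least error is zero. Let
$$p_0=\frac{19-153t+770t^3-385t^4}{290},\qquad p_0''=\frac{462}{29}\,t(1-t).$$
This polynomial corresponds to $y_2=462/29$, $z_2=0$ and any $z_1$. A check on $1,t,\dots,t^4$ shows that
$$\int_0^1(p_0-f)\,q\,dt=\frac{53\,q''(0)-63\,q''(1)}{487200}\qquad(q\in\Pi_4).$$
Taking $q=p_0-f$ gives $\|p_0-f\|^2=9/5800$. Taking $q=p-p_0$ then gives
$$\|p-f\|^2=\frac9{5800}+\|p-p_0\|^2+\frac{y_2z_2\,\big[53z_1^2-63(1-z_1)^2\big]}{243600}.$$
The bracket is positive for $z_1>3/5$. Every parameter point that represents $p_0$ with $z_2=0$ and $z_1>3/5$ is therefore a local minimum, with squared error $9/5800$ instead of zero.
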